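\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Exceptional Bohnenblust--Hille Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On the coefficient sphere of the complex $m$-homogeneous polynomials in $n$ variables, the typical Bohnenblust--Hille ratio lies far below the optimal constant. We study how rare the larger values are, and which sets of monomials make them least rare. As $\min\{m,n\}\to\infty$, the unit ball of the supremum norm has volume radius asymptotic to $(\frac n2\log\min\{m,n\})^{-1/2}$. No set of $N=\binom{m+n-1}{m}$ monomials of degree $m$, in any number of variables, gives an asymptotically larger volume radius. On every such set the ratio exceeds $t$ with probability at most $((1+o(1))\tau/t)^{2N}$, for an explicit $\tau=\tau_{m,n}$. On the full space this bound is exact on the logarithmic scale for $(1+\eps)\tau\le t\le1-\eps$, and up to $1-\eps$ times the optimal constant if $n\le m^{1+o(1)}$. We also find the double-exponential rate at which fixed multiples of the typical value are exceeded as $m\to\infty$, uniformly in $n\ge2$. The main tool is a weighted Hausdorff--Young inequality that does not depend on the number of variables.
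\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Bohnenblust and Hille \cite{BH} proved that the $\ell_{q_m}$-norm of the coefficients of a complex $m$-homogeneous polynomial, with $q_m=2m/(m+1)$, is at most a constant times its supremum on the polydisc. The constant depends only on $m$. It was shown to grow at most exponentially in \cite{DFOOS}, subexponentially in \cite{BPS}, and at most polynomially in \cite{PT1}.

Pellegrino and Teixeira \cite{PT2} proposed to study the distribution of the ratio of the two norms, with the coefficients chosen uniformly on a sphere and the set of monomials prescribed. For arbitrary sets they showed that the ratio tends to zero in measure if and only if the number of monomials tends to infinity. For the set of all monomials they found the typical value and the rate of deviations below it. When the number of variables is asymptotic to $m$, the typical value is $2\sqrt2/\sqrt{m\log m}$, while the maximum tends to $2$ by \cite{PT1}.

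They point to this gap as a motivation for their work: the optimal constant is decided by an exceptional part of the sphere. Two quantitative questions arise. How small is that part? And, for a given number of monomials, which choice of monomials gives the largest ratios?

We answer both. When the degree and the dimension are large, the ratio on the full space of $N$ monomials has a power tail with exponent $2N$. In the regime just mentioned, this one law holds from the typical value up to the optimal constant. Moreover, the full space is asymptotically extremal among all sets of $N$ monomials of the same degree, for the typical ratio, for the tail, and for the volume of the unit ball.

We follow the notation of \cite{PT2}. Let
\[
 \mathcal M_{m,n}:=\{\alpha\in\mathbb N_0^n:|\alpha|=m\},\qquad
 N_{m,n}:=|\mathcal M_{m,n}|=\binom{m+n-1}{m}.
\]
A \emph{support of degree $m$} is a nonempty set $\Lambda\subseteq\mathcal M_{m,d}$, where $d$ is arbitrary. For $a\in\CC^\Lambda$ put
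\[
 P_a(z):=\sum_{\alpha\in\Lambda}a_\alpha z^\alpha,\qquad
 R_m(a):=\frac{\|a\|_{q_m}}{\|P_a\|_\infty}\quad(a\ne0),\qquad
 B_\Lambda:=\{a:\|P_a\|_\infty\le1\}.
\]
Let $\mu_\Lambda$ be the uniform probability measure on the Euclidean unit sphere of $\CC^\Lambda$. For the full support $\mathcal M_{m,n}$ we write $B_{m,n}$ and $\mu_{m,n}$, and we let $D_{m,n}$ be the maximum of $R_m$.

For $m,n\ge2$ set
\[
 \ell:=\min\{m,n\},\qquad
 H_{m,n}:=\frac{n-1}2\log\Bigl(m+\frac{m^2}n\Bigr),\qquad
 L_{m,n}:=\frac n2\log\ell,
\]
and define two scales,
\[
 \rho_{m,n}:=\frac{N_{m,n}^{1/(2m)}}{\sqrt{H_{m,n}}},\qquad
 \tau_{m,n}:=\frac{N_{m,n}^{1/(2m)}}{\sqrt{L_{m,n}}}.
\]
The first is the typical ratio: $R_m/\rho_{m,n}\to1$ in $\mu_{m,n}$-measure as $m\to\infty$, uniformly in $n$ \cite[Theorem~C]{PT2}. The second comes from volume. If $N=|\Lambda|$ and $B_2$ is the Euclidean unit ball of $\CC^\Lambda$, the volume radius and the mean half-width of $B_\Lambda$ are
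\[
 \vrad(B_\Lambda):=\Bigl(\frac{\vol B_\Lambda}{\vol B_2}\Bigr)^{1/(2N)},\qquad
 w(B_\Lambda):=\int\sup_{a\in B_\Lambda}|\langle a,\theta\rangle|\,d\mu_\Lambda(\theta).
\]

\begin{mainthm}[The unit ball]\label{thm:A}
As $\ell\to\infty$,
\[
 \vrad(B_{m,n})\sim w(B_{m,n})\sim L_{m,n}^{-1/2}.
\]
Moreover, uniformly over all supports $\Lambda$ of degree $m$ with $|\Lambda|\ge N_{m,n}$,
\[
 \vrad(B_\Lambda)\le w(B_\Lambda)\le(1+o(1))L_{m,n}^{-1/2}.
\]
\end{mainthm}

A support of degree $m$ has \emph{effective dimension} $n$ if $N_{m,n}\le|\Lambda|<N_{m,n+1}$. This depends only on its cardinality, and $n\ge2$ as soon as $|\Lambda|>m$.

\begin{mainthm}[The power tail]\label{thm:B}
The following hold as $\ell\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Uniformly over $t>0$ and over all supports $\Lambda$ of degree $m$ and effective dimension $n$,
\[
 \mu_\Lambda\{R_m>t\}\le\Bigl((1+o(1))\frac{\tau_{m,n}}t\Bigr)^{2|\Lambda|}.
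\]
\item Fix $0<\eps<1$. Uniformly for $(1+\eps)\tau_{m,n}\le t\le1-\eps$,
\[
 \log\mu_{m,n}\{R_m>t\}=-(2+o(1))\,N_{m,n}\log\frac t{\tau_{m,n}}.
\]
If $n\le m^{1+o(1)}$, the same holds uniformly for $(1+\eps)\tau_{m,n}\le t\le(1-\eps)D_{m,n}$.
\end{enumerate}
\end{mainthm}

For example, suppose that $m\to\infty$ and $|\Lambda|^{1/m}\to\infty$, and fix $y>1$. Then $\tau_{m,n}^2\sim2e/(m\log m)$, and the inequality
\[
 \|a\|_{q_m}\le y\sqrt{\frac{2e}{m\log m}}\;\|P_a\|_\infty
\]
fails on a set of measure at most $y^{-(2-o(1))|\Lambda|}$. The full supports show that neither the constant $2e$ nor the exponent can be improved. By comparison, the estimate for large supports in \cite[Section~3]{PT2} concerns a fixed threshold and gives the bound $4\exp(-4^m|\Lambda|^{1/m}/1710)$.

The two scales agree asymptotically when $n\ge m^{1-o(1)}$, but not in general. If $n\sim m^\theta$ with $0<\theta<1$, then $\tau_{m,n}/\rho_{m,n}\to\sqrt{(2-\theta)/\theta}$. The next theorem covers the range between them, and it allows $n$ to stay bounded.

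\begin{mainthm}[Deviations above the typical value]\label{thm:C}
Fix $y>1$ and put
\[
 \Theta_{m,n}(y):=\min\bigl\{(1-y^{-2})H_{m,n},\ \log N_{m,n}\bigr\}.
\]
As $m\to\infty$, uniformly over $n\ge2$ and over all supports $\Lambda$ of degree $m$ and effective dimension $n$,
\[
 \mu_\Lambda\{R_m>y\rho_{m,n}\}\le\exp\bigl(-e^{(1-o(1))\Theta_{m,n}(y)}\bigr).
\]
For the full support, again uniformly in $n\ge2$,
\[
 \log\log\frac1{\mu_{m,n}\{R_m>y\rho_{m,n}\}}\sim\Theta_{m,n}(y).
\]
\end{mainthm}

In particular, among all supports of degree $m$ with $N_{m,n}$ elements, the full support has asymptotically the largest median ratio. In the critical regime the description is as follows.

\begin{mainthm}[The critical regime]\label{thm:D}
Let $n=n_m$ satisfy $n/m\to1$, and put $N=N_{m,n}$. For every fixed $y>1$,
\[
 \mu_{m,n}\bigl\{\sqrt{m\log m}\,R_m>2\sqrt2\,y\bigr\}=y^{-(2+o(1))N}.
\]
For every fixed $0<t<2$ there are $c_t,C_t>0$ such that, for all large $m$,
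\[
 \Bigl(\frac{c_t}{m\log m}\Bigr)^{N}\le\mu_{m,n}\{R_m>t\}\le\Bigl(\frac{C_t}{m\log m}\Bigr)^{N}.
\]
\end{mainthm}

These theorems give no new bound for the optimal constants themselves. They do imply an inequality for \emph{all} polynomials in a large subspace. If $|\Lambda|\ge4^m$, the Bohnenblust--Hille inequality holds with constant $1$ on a subspace of $\CC^\Lambda$ of codimension $O(|\Lambda|/(m\log m))$; see Corollary~\ref{cor:subspace}.

The passage to arbitrary supports rests on a bound for their higher additive energies in terms of degree and cardinality alone (Proposition~\ref{prop:energy}). For subsets of discrete cubes, energy bounds were obtained by tensorization in \cite{KT,DGIM}. We follow Shao \cite{Shao} and Shao and Sun \cite{SS} in treating sequences close to a point mass separately from the others; for the latter, a qualitative gain in the Hausdorff--Young inequality is in \cite{CC}. Here the cube is replaced by a geometric weight, and we need the correct power of the exponent, uniformly in the weight.

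On the Gaussian side, we average a function of the peaks of the field and compute a second moment. Bilyk, Neumayer and Ullrich \cite{BNU} recently combined such a computation with convexity to solve the small ball problem for the Brownian sheet. Earlier forms of the convexity argument appear in \cite[Chapter~2]{Tal03} and \cite{PV}. Our truncated version retains the sharp constant. Mourtada \cite{Mou} characterizes general Gaussian small ball probabilities up to universal constants, and volume estimates for bounded trigonometric polynomials in a fixed number of variables are surveyed in \cite[Section~2.5]{DTU}.

\begin{center}
\textbf{Proof architecture}\par\medskip
\begin{tabular}{lll}
\toprule
Step & Results & Used for\\
\midrule
Weighted Hausdorff--Young inequality & \ref{lem:gain}, \ref{lem:weighted} & covariance bounds\\
Covariance bounds on any support & \ref{prop:energy}, \ref{lem:expmoment} & upper bounds\\
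Second moments of peaks & \ref{lem:pair}, \ref{prop:peaks} & upper bounds\\
Chaining on the full space & \ref{lem:chaining}, \ref{lem:many} & lower bounds\\
Perturbation of a fixed polynomial & \ref{lem:flat}, \ref{lem:spread}, \eqref{eq:cone} & Theorems \ref{thm:B}(ii), \ref{thm:D}\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation and preliminaries}

Throughout, $m,n\ge2$, $\Lambda$ is a support of degree $m$, and $N=|\Lambda|$. We often drop the subscripts from $H,L,\rho,\tau$. The letters $c,C$ denote positive absolute constants. Integrals over a torus are taken with respect to normalized Haar measure $dz$. For a coefficient vector, $\|a\|_\infty=\max_\alpha|a_\alpha|$.

H\"older's inequality and Parseval's identity give
\begin{equation}\label{eq:norms}
 \|a\|_2^{1+1/m}\|a\|_\infty^{-1/m}\le\|a\|_{q_m}\le N^{1/(2m)}\|a\|_2,
 \qquad\|a\|_2\le\|P_a\|_\infty.
\end{equation}
We also use the hypercontractive estimate
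\begin{equation}\label{eq:hyper}
 \|P_a\|_{L^{2k}}\le k^{m/2}\|a\|_2\qquad(k\in\mathbb N),
\end{equation}
of which \cite[Section~3]{PT2} contains a short proof. By polar coordinates and Urysohn's inequality,
\begin{equation}\label{eq:polar}
 \int\|P_a\|_\infty^{-2N}\,d\mu_\Lambda(a)=\vrad(B_\Lambda)^{2N},\qquad
 \vrad(B_\Lambda)\le w(B_\Lambda).
\end{equation}

Let $g$ be a standard complex Gaussian vector in $\CC^\Lambda$, so that $\Prob\{|g_\alpha|>s\}=e^{-s^2}$. Its direction has law $\mu_\Lambda$ and is independent of $\|g\|_2$. The variable $\|g\|_2^2$ has a gamma distribution, and
\begin{equation}\label{eq:radius}
 \Prob\{\|g\|_2^2\le N\}\ge\tfrac12,\qquad
 \Prob\bigl\{\bigl|\|g\|_2/\sqrt N-1\bigr|>\delta\bigr\}\le2e^{-c\delta^2N}\quad(0<\delta<1).
\end{equation}
Put
\[
 X(z):=\frac{P_g(z)}{\sqrt N},\qquad K(z):=\frac1N\sum_{\alpha\in\Lambda}z^\alpha,\qquad
 d\nu:=N|K|^2\,dz.
\]
On the torus, $\E X(z)\overline{X(z')}=K(z\overline{z'})$, and $\nu$ is a probability measure.

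\begin{lemma}\label{lem:parameters}
For all $m,n\ge2$,
\begin{gather}
 \frac n\ell\le N_{m,n}^{1/m}\le e\Bigl(1+\frac nm\Bigr)\le\frac{2en}\ell,\qquad
 N_{m,n+1}\le mN_{m,n},\qquad
 \tau^2\le\frac{4e}{\ell\log\ell},\label{eq:N}\\
 H=\log N_{m,n}+L+O(n),\qquad H\ge\frac n4\log m.\label{eq:H}
\end{gather}
\end{lemma}

\begin{proof}
The bounds in \eqref{eq:N} follow from $n^m/m!\le N_{m,n}\le(e(m+n)/m)^m$ and $N_{m,n+1}/N_{m,n}=1+m/n$. If $n\le m$, then
\[
 \log N_{m,n}=(n-1)\log\frac mn+O(n),\qquad
 H=(n-1)\log\frac mn+\frac n2\log n+O(n).
\]
If $n>m$, then $\log N_{m,n}\le2n$ and $H=\frac n2\log m+O(n)$. The lower bound for $H$ is immediate.
\end{proof}

\section{Covariance estimates for arbitrary supports}

\subsection{A gain in the Hausdorff--Young inequality}

On the real line, the $p$th power of the Babenko--Beckner constant \cite{Bec} has order $p^{-1/2}$. On the integers the constant is $1$, because of point masses. The first lemma recovers the gain away from point masses. It is analogous to Kesten's inequality for concentration functions \cite{Kes}. Write $p'=p/(p-1)$.

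\begin{lemma}\label{lem:gain}
Let $p\ge4$ be an even integer, and let $f(\xi)=\sum_jc_je^{2\pi ij\xi}$ be a trigonometric polynomial with $\|c\|_{p'}=1$ and $\|c\|_\infty=1-\eps<1$. Then
\[
 \int_0^1|f(\xi)|^p\,d\xi\le\frac C{\sqrt{p\eps}}.
\]
\end{lemma}

\begin{proof}
Let $c_1^*\ge c_2^*\ge\cdots$ be the moduli of the coefficients. Gabriel's rearrangement theorem \cite{Gab} (see also \cite[Chapter~X]{HLP}) states that, for even $p$, the integral does not decrease when these numbers are placed at the frequencies $0,1,-1,2,-2,\ldots$, in this order. We assume that this has been done. Then $|f|$ is even, so it suffices to consider $0<\xi\le1/2$. With $d_k:=c_k^*-c_{k+1}^*$,
\[
 |f(\xi)|\le\sum_{k\ge1}d_kS_k(\xi),\qquad S_k(\xi):=\frac{|\sin\pi k\xi|}{\sin\pi\xi}.
\]

Put $h(x):=(1+x^2)^{-1/2}$ and $\zeta:=\xi/2\le1/4$. We claim that $S_k(\xi)\le kh(k\zeta)$ for $k\ge2$. If $k\xi\ge3/5$, this follows from $S_k(\xi)\le1/(2\xi)$. Otherwise we use $\sin\pi x\ge x$ on $[0,3/5]$ to get
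\[
 S_k(\xi)^2=k^2-2\sum_{i,j=1}^k\sin^2\pi(i-j)\xi
 \le k^2\Bigl(1-\frac{k^2-1}3\xi^2\Bigr)\le k^2(1-k^2\zeta^2),
\]
which again gives the claim. Hence
\[
 |f(\xi)|\le d_1+U,\qquad U:=\sum_{k\ge2}d_k\,kh(k\zeta).
\]

The set where $|f|\le1-\eps/2$ contributes at most $e^{-p\eps/2}\le C(p\eps)^{-1/2}$. At every other point $U\ge\eps/2\ge\eps d_1/2$, because $d_1\le1-\eps$. Let $\lambda:=\sqrt\eps/2$. Then $h(\lambda\zeta)\ge1-\eps\zeta^2/8$, and for $k\ge2$
\[
 \frac{h(\lambda k\zeta)}{h(k\zeta)}\ge\Bigl(\frac{1+4\zeta^2}{1+\zeta^2}\Bigr)^{1/2}\ge1+\zeta^2.
\]
At these points, therefore,
\begin{equation}\label{eq:slow}
 |f(\xi)|\le d_1\Bigl(1-\frac{\eps\zeta^2}8\Bigr)+U(1+\zeta^2)\le\sum_{k\ge1}d_k\,kh(\lambda k\zeta).
\end{equation}

Since $(xh(x))'=h(x)^3$, the last sum equals $T\varphi(\lambda\zeta)$, where
\[
 \varphi(x):=c^*_{\lceil x\rceil},\qquad T\varphi(y):=\int_0^\infty\varphi(x)h(xy)^3\,dx.
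\]
Note that $\|\varphi\|_{L^{p'}(0,\infty)}=1$ and
\[
 y^{1/p}T\varphi(y)=\int_0^\infty\bigl[x^{1/p'}\varphi(x)\bigr]\bigl[(xy)^{1/p}h(xy)^3\bigr]\frac{dx}x.
\]
Young's inequality on the multiplicative group $(0,\infty)$, with exponents $p'$ and $p/2$, gives
\[
 \int_0^\infty(T\varphi)^p\,dy\le\Bigl(\int_0^\infty\frac{h(x)^{3p/2}}{\sqrt x}\,dx\Bigr)^2
 \le\Bigl(\int_0^\infty\frac{dx}{\sqrt x\,(1+3px^2/4)}\Bigr)^2=\frac C{\sqrt p}.
\]
So the $p$th power of the right side of \eqref{eq:slow} has integral at most $C/(\lambda\sqrt p)$.
\end{proof}

\subsection{Geometric weights}

We now trade this gain for an inequality with constant exactly $1$, which can be tensorized.

\begin{lemma}\label{lem:weighted}
For $0<\eta<1/4$ there is $Q_0(\eta)$ with the following property. Let $u>0$ and $v:=\min\{1,u\}$, and let $p$ be an even integer with $Q:=pv\ge Q_0(\eta)$. Define
\[
 \omega:=\frac u{1+u},\qquad b:=\Bigl(\frac12-\eta\Bigr)\log Q,\qquad
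 \gamma:=\frac b{\log(1+u)},\qquad\frac1r:=1-\frac{1+\gamma}p.
\]
Then $1<r<2$, and every polynomial $f(z)=\sum_\alpha c_\alpha z^\alpha$, in any number of variables, satisfies
\[
 \|f\|_{L^p}\le\|c\|_*:=\Bigl(\sum_\alpha\bigl(|c_\alpha|\,\omega^{-\gamma|\alpha|/p}\bigr)^r\Bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
Throughout, $Q$ is large in terms of $\eta$ only; in particular $b\ge1$. Since $\log(1+u)\ge v/2$ and $p\ge Q$, we have $(1+\gamma)/p\le3b/Q$. Thus $1<r<2$ and
\begin{equation}\label{eq:r}
 r-1=\frac{r(1+\gamma)}p\le\frac{6b}Q.
\end{equation}

It suffices to treat one variable. Indeed, write $f=\sum_jz_1^jf_j(z')$. The one-variable inequality and the triangle inequality in $L^{p/r}(dz')$ give $\|f\|_{L^p}^r\le\sum_j\omega^{-\gamma jr/p}\|f_j\|_{L^p}^r$, and we conclude by induction.

Let then $f=\sum_{j\ge0}c_jz^j$, normalized so that $\|c\|_\infty=1$. Remove one coefficient of modulus $1$, and let $x$ be the $\ell_{p'}$-norm of the others. We may assume $x>0$. Put $y:=x/v$, so that $px=Qy$. The weights increase with $j$, so sorting the moduli in decreasing order does not increase $\|c\|_*$. Apply H\"older's inequality to the sorted sequence, using $1/p'=1/r+\gamma/p$, $\sum_{j\ge0}\omega^j=1+u$ and $\sum_{j\ge1}\omega^j=u$. This gives
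\begin{equation}\label{eq:holder}
 \|c\|_{p'}^p\le e^b\|c\|_*^p,\qquad\|c\|_*^r\ge1+(xu^{-\gamma/p})^r.
\end{equation}
If $1/p\le x\le1$, then $x^{p'}\ge x/2$, and so $1-\|c\|_\infty/\|c\|_{p'}\ge1-(1+x/2)^{-1/2}\ge x/6$. If $x\ge1$, the same quantity is at least $1/6$. Lemma~\ref{lem:gain} therefore gives an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:gain}
 \|f\|_{L^p}^p\le C_1\bigl(Q\min\{y,1\}\bigr)^{-1/2}\|c\|_{p'}^p\qquad\text{if }Qy\ge1.
\end{equation}
Put $A:=e^2C_1^2$.

\smallskip\noindent\textbf{Case 1: $y\ge Q^{-\eta}$.}
The factor in \eqref{eq:gain} is at most $C_1Q^{-(1-\eta)/2}\le e^{-b}$. The first inequality in \eqref{eq:holder} finishes this case.

\smallskip
In the remaining cases $y<1$, and we use the second inequality in \eqref{eq:holder}. We have $u^\gamma\le e^bv^\gamma$ and $v^{1/p}=e^{(v\log v)/Q}\ge e^{-1/Q}$. By \eqref{eq:r},
\[
 (xu^{-\gamma/p})^r\ge x\,y^{r-1}v^{r/p}e^{-br/p}\ge\lambda x,\qquad\lambda:=y^{6b/Q}e^{-4b/Q}\le1.
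\]
Now $\log(1+\lambda x)\ge\lambda\log(1+x)$ and $1/r\ge e^{-6b/Q}$. Hence, with $\kappa:=10b/Q$,
\begin{equation}\label{eq:rhs}
 \log\|c\|_*^p\ge(y/e)^\kappa\,p\log(1+x).
\end{equation}

\smallskip\noindent\textbf{Case 2: $A/Q\le y<Q^{-\eta}$.}
Since $\|c\|_{p'}\le1+x$, \eqref{eq:gain} gives $\log\|f\|_{L^p}^p\le p\log(1+x)-1$. The right side of \eqref{eq:rhs} is at least
\[
 p\log(1+x)-\kappa\,px\log(e/y)=p\log(1+x)-10by\log(e/y).
\]
The term subtracted is at most $5Q^{-\eta}(\log Q)\log(eQ^\eta)\le1$.

\smallskip\noindent\textbf{Case 3: $\sigma:=Qy=px<A$.}
On the circle $|f|=|1+f_0|$, where $f_0$ has mean zero. By the Hausdorff--Young inequality, $\|f_0\|_{L^p}\le x$. Expand $(1+f_0)^{p/2}(1+\overline{f_0})^{p/2}$. The linear terms integrate to zero, so
\[
 \|f\|_{L^p}^p\le(1+x)^p-px\le e^\sigma-\sigma.
\]
Since $x\le A/Q$, the right side of \eqref{eq:rhs} is at least $\theta\sigma^{1+\kappa}$, where $\theta:=(eQ)^{-\kappa}(1-A/Q)$. As $Q\to\infty$, $\theta\to1$ and $\kappa\to0$. It remains to check that
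\[
 \sigma^{-1}\log(e^\sigma-\sigma)\le\theta\sigma^\kappa\qquad(0<\sigma\le A).
\]
For $\sigma\le1/4$ the left side is at most $\sigma\le\frac12\sqrt\sigma\le\theta\sigma^\kappa$. On $[1/4,A]$ its maximum is less than $1$, while the right side tends to $1$ uniformly.
\end{proof}

\subsection{Moments of the covariance kernel}

For $p=2k$, the integral in the next proposition is the probability that two sums of $k$ independent uniform elements of $\Lambda$ coincide.

\begin{proposition}\label{prop:energy}
For $0<\eta<1/2$ there is $Q_1(\eta)$ with the following property. If $\ell\ge Q_1(\eta)$, $N\ge N_{m,n}$, and $p$ is an even integer with $p\ell/n\ge Q_1(\eta)$, then
\[
 \int|K|^p\,dz\le\frac1N\Bigl(\frac{p\ell}n\Bigr)^{-(1/2-\eta)n}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:weighted} to $f=NK$, with $\eta/2$ in place of $\eta$ and with $u=m/n$. Then $v=\ell/n$ and $\omega=m/(m+n)$. Since $p/r=p-1-\gamma$,
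\[
 N\int|K|^p\,dz\le(N\omega^m)^{-\gamma}.
\]
By Stirling's formula, $\binom{m+n}m\omega^m(1-\omega)^n\ge c\ell^{-1/2}\ge1/\ell$ for large $\ell$. As $N_{m,n}=(1-\omega)\binom{m+n}m$, we get $N\omega^m\ge(1+u)^{n-1}/\ell$. Finally $\gamma\le2bn/\ell$, so
\[
 (N\omega^m)^{-\gamma}\le\exp\Bigl(-bn\Bigl(1-\frac1n-\frac{2\log\ell}\ell\Bigr)\Bigr).
\]
Here $b=(\frac12-\frac\eta2)\log(p\ell/n)$, and the assertion follows for large $\ell$.
\end{proof}

For $s\ge1$ and $0\le x\le1$ define
\[
 W_s(x):=\exp\Bigl(\frac{2s^2x}{1+x}\Bigr)\le e^{s^2},\qquad J(s):=\int W_s(|K|)\,d\nu.
\]

\begin{lemma}\label{lem:expmoment}
Fix $0<\eps<1$ and let $s^2=(1-\eps)L$. If $\ell$ is large in terms of $\eps$ and $N\ge N_{m,n}$, then
\[
 J(s)\le2,\qquad\int|K|^2W_s(|K|)\,d\nu\le3n^{-40}.
\]
\end{lemma}

\begin{proof}
Since $L\le n^2$, we have $W_s(n^{-20})\le3/2$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
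 \int_{\{|K|>n^{-20}\}}W_s(|K|)\,d\nu\le n^{-40}.
\end{equation}
Put $\delta:=(\log\ell)^{-4}$. We use the bound $\nu\{|K|>x\}\le x^{-p}N\int|K|^p\,dz$, valid for $0<x\le1$ and $p\ge2$.

Proposition~\ref{prop:energy} with $p=2n$ and $\eta=\eps/8$ shows that the set $\{|K|>\delta\}$ contributes at most
\[
 \exp\bigl((1-\eps)L+8n\log\log\ell-(1-\eps/4)L\bigr)\le e^{-n}.
\]
It remains to consider $n^{-20}<|K|\le\delta$, where we use $W_s(x)\le e^{xn\log\ell}$.

\smallskip\noindent\textbf{Case 1: $n\le m^4$.}
Then $n\le\ell^4$. Put $Q_2:=\max\{Q_1(1/4),e^4\}$ and choose an even $p\in[Q_2n/\ell,2Q_2n/\ell]$. Proposition~\ref{prop:energy} gives $N\int|K|^p\,dz\le e^{-n}$. The contribution is at most
\[
 \exp(\delta n\log\ell+20p\log n-n)\le e^{-n/2}.
\]

\smallskip\noindent\textbf{Case 2: $n>m^4$.}
Then $\ell=m$. Put $T:=mN^{1/m}$, so that $T\ge n>m^4$. Fix $x\in[n^{-20},\delta]$ and let $y:=Tx^{2/m}$. For $m\ge160$ we have $y\ge T^{3/4}$ and $y/m\ge T^{1/2}$. Thus $k:=\lfloor y/(em)\rfloor\ge y/(3m)$. By \eqref{eq:hyper}, the Haar measure of $\{|K|>x\}$ is at most
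\[
 \Bigl(\frac{k^m}{Nx^2}\Bigr)^k\le e^{-mk}\le e^{-y/3}.
\]
Also $\log N\le T^{1/4}\log T=o(y)$ and $2xn\log m\le2y\sqrt\delta\log m=o(y)$. So the set $\{x<|K|\le2x\}$ contributes at most $e^{-y/4}\le\exp(-n^{3/4}/4)$. The range is covered by $O(\log n)$ such sets.

\smallskip
In both cases \eqref{eq:goal} follows.
\end{proof}

\section{Gaussian estimates}

\subsection{Second moments of peaks}

Fix $s\ge1$ and let $Y$ be a standard complex Gaussian variable. Put $\bar s:=\E(|Y|\mid|Y|>s)$. Then $s\le\bar s\le\sqrt{s^2+1}\le2s$. For $\zeta\in\CC$ define
\[
 \chi(\zeta):=e^{s^2}\mathbf 1_{\{|\zeta|>s\}},\qquad
 \psi(\zeta):=\frac{\chi(\zeta)}{\bar s}\,\frac\zeta{|\zeta|},
\]
with $\psi(0)=0$. Thus $\E\chi(Y)=\E\,\psi(Y)\overline Y=1$ and $\E|\psi(Y)|\le1/s$.

\begin{lemma}\label{lem:pair}
Let $(Y,Y')$ be a circularly symmetric complex Gaussian pair with unit variances and $\E Y\overline{Y'}=\kappa$. Then
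\[
 \E\,\psi(Y)\overline{\psi(Y')}=\kappa\bigl(1+\Phi(|\kappa|)\bigr),\qquad
 \E\,\chi(Y)\chi(Y')=1+\Psi(|\kappa|),
\]
where $0\le\Phi(x),\Psi(x)\le23s^6x^2W_s(x)$ for $0\le x\le1$.
\end{lemma}

\begin{proof}
The normalized complex Hermite polynomials $h_{j,k}$ form an orthonormal basis for the law of $Y$; see \cite{Ito}. They satisfy $h_{0,0}=1$, $h_{1,0}(\zeta)=\zeta$, $h_{j,k}(e^{i\theta}\zeta)=e^{i(j-k)\theta}h_{j,k}(\zeta)$, and
\[
 \E\,h_{j,k}(Y)\overline{h_{j',k'}(Y')}=\delta_{jj'}\delta_{kk'}\,\kappa^j\overline\kappa^{\,k}.
\]
By rotation, $\psi$ involves only the $h_{j+1,j}$, and $\chi$ only the $h_{j,j}$. In both expansions the first coefficient is $1$. This gives the two formulas, with $\Phi$ and $\Psi$ power series in $x^2$ that have nonnegative coefficients and no constant term.

Put $x=|\kappa|$. Then $|Y|^2+|Y'|^2$ is distributed as $(1+x)E_1+(1-x)E_2$, with $E_1,E_2$ independent exponential variables of mean one. Hence
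\[
 1+\Psi(x)\le e^{2s^2}\Prob\Bigl\{E_1+E_2>\frac{2s^2}{1+x}\Bigr\}\le3s^2W_s(x).
\]
Since $|\psi|\le\chi/s$, also $x\Phi(x)\le3W_s(x)$. For $x\ge s^{-2}$, both $\Phi(x)/x^2$ and $\Psi(x)/x^2$ are therefore at most $3s^6W_s(x)$. These quotients are nondecreasing, so for $x<s^{-2}$ they are at most $3s^6W_s(s^{-2})\le3e^2s^6$.
\end{proof}

\begin{proposition}\label{prop:peaks}
For every support $\Lambda$ and every $s\ge1$,
\begin{gather}
 \frac1{\sqrt N}\,\E\sup_{a\in B_\Lambda}|\langle a,g\rangle|
 \le\frac1s+5s^3\Bigl(\int|K|^2W_s(|K|)\,d\nu\Bigr)^{1/2},\label{eq:width}\\
 \Prob\bigl\{\|P_g\|_\infty\le(s-1)\sqrt N\bigr\}\le2\exp\Bigl(-\frac N{1600\,s^8J(s)}\Bigr).\label{eq:smallball}
\end{gather}
\end{proposition}

\begin{proof}
Define a random vector $V\in\CC^\Lambda$ by $V_\alpha:=\int\psi(X(z))\overline{z^\alpha}\,dz$. For every $a\in\CC^\Lambda$,
\begin{equation}\label{eq:pairing}
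 \langle a,V\rangle=\int P_a\,\overline{\psi(X)}\,dz.
\end{equation}
Taking $a=g/\sqrt N$ gives $\E\langle g/\sqrt N,V\rangle=1$. By Lemma~\ref{lem:pair},
\[
 \E\|V\|_2^2=\iint\E\bigl[\psi(X(z))\overline{\psi(X(z'))}\bigr]\,N\overline{K(z\overline{z'})}\,dz\,dz'
 =1+\int\Phi(|K|)\,d\nu.
\]
Consequently $\E\|V-g/\sqrt N\|_2^2=\int\Phi(|K|)\,d\nu$. If $a\in B_\Lambda$, then $\|a\|_2\le1$, and \eqref{eq:pairing} gives
\[
 \frac{|\langle a,g\rangle|}{\sqrt N}\le\int|\psi(X)|\,dz+\Bigl\|V-\frac g{\sqrt N}\Bigr\|_2.
\]
Taking the supremum and then the expectation proves \eqref{eq:width}.

For \eqref{eq:smallball}, write $J=J(s)$. We may assume $N\ge368s^8J$, since otherwise the bound exceeds $1$. Put $Z:=\int\chi(X)\,dz$. Then $\E Z=1$, and Lemma~\ref{lem:pair} gives
\[
 \operatorname{Var}Z=\int\Psi(|K|)\,dz\le\frac{23s^6J}N,\qquad\E\|V\|_2^2\le24s^6J.
\]
By the inequalities of Chebyshev and Markov, the set $\mathcal A$ of those $g$ for which $Z\ge1/2$ and $\|V\|_2\le10s^3\sqrt J$ has probability at least $1/2$. Let $g\in\mathcal A$ and $\|P_a\|_\infty\le(s-1)\sqrt N$. By \eqref{eq:pairing},
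\[
 \re\langle g-a,V\rangle\ge\sqrt N\int\bigl(|X|-(s-1)\bigr)|\psi(X)|\,dz\ge\frac{\sqrt N\,Z}{2s}.
\]
So every such $a$ lies at distance at least $\Delta:=\sqrt N/(40s^4\sqrt J)$ from $\mathcal A$. By the Gaussian isoperimetric inequality, the set of these $a$ has probability at most $e^{-\Delta^2}$.
\end{proof}

\subsection{Lower bounds on the full space}

In this subsection $\Lambda=\mathcal M_{m,n}$. We use Talagrand's method of chaining with a correlation inequality \cite{Tal93}.

\begin{lemma}\label{lem:chaining}
For $0<\delta<1$ and $s\ge\sqrt n$,
\[
 \Prob\bigl\{\|P_g\|_\infty\le(1+\delta)s\sqrt N,\ \|g\|_\infty\le m\bigr\}
 \ge\exp\bigl(-(C/\delta)^ne^{H-s^2}-2Ne^{-m^2}\bigr).
\]
\end{lemma}

\begin{proof}
For $\theta\in[0,2\pi]^{n-1}$ let
\[
 F(\theta):=e^{-i(m/n)\sum_j\theta_j}X(e^{i\theta_1},\ldots,e^{i\theta_{n-1}},1).
\]
By homogeneity, $\sup|F|=\|P_g\|_\infty/\sqrt N$. The covariance computation in \cite[Section~6.1]{PT2} gives
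\[
 \E|F(\theta)-F(\theta')|^2\le\frac{m(m+n)}{n(n+1)}\|\theta-\theta'\|_2^2\le A^2\|\theta-\theta'\|_\infty^2,
 \qquad A^2:=m+\frac{m^2}n.
\]
Note that $A^{n-1}=e^H$. For $k\ge0$ choose a $\delta2^{-k}/(20A)$-net $\Gamma_k$ of the cube, for the norm $\|\cdot\|_\infty$, with $|\Gamma_k|\le(C2^k/\delta)^ne^H$. For $k\ge1$ and $\theta\in\Gamma_k$, let $\theta^-$ be a nearest point of $\Gamma_{k-1}$. Impose the conditions
\begin{gather*}
 |g_\alpha|\le m\quad(\alpha\in\Lambda),\qquad|F(\theta)|\le s\quad(\theta\in\Gamma_0),\\
 |F(\theta)-F(\theta^-)|\le\frac{\delta2^{-k}}{10}\sqrt{s^2+kn}\quad(\theta\in\Gamma_k,\ k\ge1).
\end{gather*}
Since $n\le s^2$ and $\sum_{k\ge1}2^{-k}\sqrt{1+k}\le3$, they imply $|F|\le(1+\delta)s$ on every $\Gamma_k$. By continuity this bound holds everywhere.

Each condition defines a symmetric convex set. A condition at level $k\ge0$ fails with probability at most $e^{-s^2-kn}\le1/2$. By the Gaussian correlation inequality \cite{Roy}, the probability that all conditions hold is at least the product of their probabilities. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, this product is at least
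\[
 \exp\Bigl(-2Ne^{-m^2}-2(C/\delta)^ne^{H-s^2}\sum_{k\ge0}(2/e)^{kn}\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
Fix $0<\delta\le1/100$. For a unit vector $f\in\CC^\Lambda$, let $\mathcal G_f$ be the set of $b\in\CC^\Lambda$ such that
\[
 \bigl|\|b\|_2-1\bigr|\le\delta,\qquad|\langle b,f\rangle|\le\delta,\qquad
 \|b\|_\infty\le\frac m{\sqrt N},\qquad\|P_b\|_\infty\le(1+\delta)^2\sqrt L.
\]
If $\ell$ is large in terms of $\delta$, then $\vol\mathcal G_f\ge e^{-3\delta N}\vol B_2$ for every $f$.
\end{lemma}

\begin{proof}
Take $s=(1+\delta)\sqrt L$ in Lemma~\ref{lem:chaining}. By \eqref{eq:H},
\[
 (C/\delta)^ne^{H-s^2}\le Ne^{O_\delta(n)-2\delta L}=o(N).
\]
So $b=g/\sqrt N$ satisfies the last two conditions with probability $e^{-o(N)}$. The first two fail with probability at most $3e^{-c\delta^2N}$. Hence $\Prob\{g/\sqrt N\in\mathcal G_f\}\ge e^{-\delta N}$ for large $\ell$. Since $\vol B_2=\pi^N/N!\le(\pi e/N)^N$, the density of $g/\sqrt N$ on $\mathcal G_f$ is at most $(N/\pi)^Ne^{-(1-2\delta)N}\le e^{2\delta N}/\vol B_2$.
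\end{proof}

\section{Proof of Theorem A}

\begin{proof}
Let $N\ge N_{m,n}$, fix $0<\eps<1$, and take $s^2=(1-\eps)L\le n^2$. By \eqref{eq:width} and Lemma~\ref{lem:expmoment},
\[
 \frac{\E\|g\|_2}{\sqrt N}\,w(B_\Lambda)\le\frac1s+9s^3n^{-20}=\frac{1+o(1)}{\sqrt{(1-\eps)L}}.
\]
Here $\E\|g\|_2\sim\sqrt N$, and $\eps$ is arbitrary. Together with Urysohn's inequality, this proves the upper bounds.

For the full support, $\mathcal G_f\subseteq(1+\delta)^2\sqrt L\,B_{m,n}$. Lemma~\ref{lem:many} gives
\[
 \vrad(B_{m,n})\ge e^{-3\delta/2}(1+\delta)^{-2}L^{-1/2}
\]
for large $\ell$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{The power tail}

To produce many polynomials with a large ratio, we add a multiple of $\mathcal G_f$ to a fixed polynomial $P_f$. For the sharp constant, $P_f$ must have a small supremum norm and its coefficients must be spread over $e^{-o(m)}N$ monomials, or nearly so.

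\subsection{Polynomials with many equal coefficients}

The following construction is a block version of the products of unitary matrices used in \cite{BH} and \cite[Section~7]{PT1}.

\begin{lemma}\label{lem:flat}
Let $h,j,k,r$ be positive integers with $hj\le m$ and $(hk+m-hj)r\le n$. Let $\Lambda_0\subseteq\mathcal M_{j,k}$ have $M\ge1$ elements, and suppose that $r=1$ or $\Lambda_0\subseteq\{0,1\}^k$. Then there is a unit vector $f\in\CC^{\mathcal M_{m,n}}$ with exactly $M^hr^m$ nonzero coordinates, all of the same modulus, such that $\|P_f\|_\infty\le\sqrt{Mr}$.
\end{lemma}

\begin{proof}
Let $\mathcal F_r$ be the unitary Fourier matrix of order $r$, and put $A(x):=\mathcal F_r\diag(x)$ for $x\in\CC^r$. Choose disjoint groups of $r$ variables, denoted by $x_{i,l}$ for $i\le h$, $l\le k$, and by $y_i$ for $i\le m-hj$. Form the matrix of order $Mr$
\[
 \prod_{i=1}^h\Bigl[(\mathcal F_M\otimes I_r)\,
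 \diag_{\beta\in\Lambda_0}\bigl(A(x_{i,1})^{\beta_1}\cdots A(x_{i,k})^{\beta_k}\bigr)\Bigr]
 \prod_{i=1}^{m-hj}\bigl[I_M\otimes A(y_i)\bigr].
\]
Let $P_f$ be the sum of the entries of its first row. The matrix is unitary on the torus, so $\|P_f\|_\infty\le\sqrt{Mr}$. A term in the expansion of $P_f$ is specified by one $\beta\in\Lambda_0$ for each $i\le h$ and one column index for each of the $m$ factors $A$. Its coefficient has modulus $M^{-h/2}r^{-m/2}$. Under either hypothesis the resulting monomial determines all these choices, so no two terms combine.
\end{proof}

\begin{lemma}\label{lem:spread}
Consider a sequence of pairs $(m,n)$ with $m\to\infty$ and $n/m\to\kappa\in[0,\infty]$, and fix $0<\delta<1$. There is $C_{\delta,\kappa}$ such that, for all large $m$, some unit vector $f\in\CC^{\mathcal M_{m,n}}$ satisfies
\[
 \|f\|_\infty^{-1/m}\ge(1-\delta)N_{m,n}^{1/(2m)},\qquad
 \|P_f\|_\infty\le C_{\delta,\kappa}N_{m,n}^{1/(2m)}.
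\]
\end{lemma}

\begin{proof}
If $\kappa=0$, then $N_{m,n}^{1/m}\to1$ and a monomial suffices. Otherwise we use Lemma~\ref{lem:flat} with a large fixed $j$ and $h=\lfloor m/j\rfloor$. Then $\|f\|_\infty^{-2/m}=M^{h/m}r$. The number $M$ will not depend on $m$, and $r\le N_{m,n}^{1/m}$, so the second assertion is automatic.

If $0<\kappa<\infty$, take $r=1$, $k=\lfloor\kappa j\rfloor-1$ and $\Lambda_0=\mathcal M_{j,k}$. Then $hk+j\le n$ for large $m$. By Stirling's formula,
\[
 \lim_{j\to\infty}M^{1/j}=\frac{(1+\kappa)^{1+\kappa}}{\kappa^\kappa}=\lim_{m\to\infty}N_{m,n}^{1/m}.
\]
If $\kappa=\infty$, take $k=j^2$, $\Lambda_0=\mathcal M_{j,k}\cap\{0,1\}^k$ and $r=\lfloor n/(hk+j)\rfloor\sim n/(mj)$. Now $M=\binom{j^2}j$ satisfies $M^{1/j}/j\to e$ as $j\to\infty$, while $N_{m,n}^{1/m}\le(e+o(1))n/m$. In both cases the first assertion holds once $j$ is large.
\end{proof}

\subsection{Proof of Theorem B}

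\begin{proof}
For (i), \eqref{eq:norms}, \eqref{eq:polar} and Markov's inequality give
\[
 \mu_\Lambda\{R_m>t\}\le t^{-2N}\int R_m^{2N}\,d\mu_\Lambda
 \le\Bigl(\frac{N^{1/(2m)}\vrad(B_\Lambda)}t\Bigr)^{2N}.
\]
By \eqref{eq:N}, $N^{1/(2m)}\sim N_{m,n}^{1/(2m)}$. Now apply Theorem~\ref{thm:A}.

Since $t/\tau\ge1+\eps$ in (ii), part (i) gives the required upper bound for the measure. For the lower bound let $\Lambda=\mathcal M_{m,n}$ and fix $0<\delta\le1/100$. Given a unit vector $f$ and $0<\lambda\le1$, consider the vectors
\begin{equation}\label{eq:perturb}
 a=\sqrt{1-\lambda^2}\,f+\lambda b,\qquad b\in\mathcal G_f.
\end{equation}
They satisfy $1-3\delta\le\|a\|_2\le1+2\delta$. By Lemma~\ref{lem:many} they fill a set of volume at least $\lambda^{2N}e^{-3\delta N}\vol B_2$. The set $\{R_m>t\}$ is a cone. If it contains all the vectors \eqref{eq:perturb}, then comparison with the ball of radius $1+2\delta$ gives
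\begin{equation}\label{eq:cone}
 \mu_{m,n}\{R_m>t\}\ge(e^{-4\delta}\lambda)^{2N}.
\end{equation}

To prove uniformity it suffices to consider an arbitrary sequence of admissible triples $(m,n,t)$ with $\ell\to\infty$, and we may pass to subsequences. We thus assume that $n/m$ has a limit in $[0,\infty]$ and that one of the following cases occurs.

\smallskip\noindent\textbf{Case 1: $t\to0$.}
Take $f$ from Lemma~\ref{lem:spread} and $\lambda=(1-10\delta)\tau/t$. Since $\|f\|_\infty\ge N^{-1/2}$, every $a$ in \eqref{eq:perturb} has $\|a\|_\infty\le(m+1)\|f\|_\infty$. By \eqref{eq:norms}, eventually
\[
 \|a\|_{q_m}\ge(1-3\delta)^{1+1/m}(m+1)^{-1/m}(1-\delta)N^{1/(2m)}\ge(1-5\delta)N^{1/(2m)}.
\]
On the other hand, eventually
\[
 \|P_a\|_\infty\le C_{\delta,\kappa}N^{1/(2m)}+\lambda(1+\delta)^2\sqrt L\le(1-7\delta)\frac{N^{1/(2m)}}t.
\]
So $R_m(a)>t$, and \eqref{eq:cone} applies. As $\delta$ is arbitrary, $\mu_{m,n}\{R_m>t\}\ge((1-o(1))\tau/t)^{2N}$, which suffices.

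\smallskip\noindent\textbf{Case 2: $t$ is bounded away from $0$.}
Take $\delta=1/100$. Let $f$ be any unit vector with $t\le(1-\eps)R_m(f)$, and put
\[
 \vartheta:=\frac{\|f\|_{q_m}}{N^{1/(2m)}}\le1,\qquad\lambda:=\frac{\eps\vartheta\tau}{8t}.
\]
Since $\tau\to0$, we have $\lambda/\vartheta\to0$. Every $a$ in \eqref{eq:perturb} satisfies
\begin{align*}
 \|a\|_{q_m}&\ge\sqrt{1-\lambda^2}\,\|f\|_{q_m}-2\lambda N^{1/(2m)}=(1-o(1))\|f\|_{q_m},\\
 \|P_a\|_\infty&\le\|P_f\|_\infty+2\lambda\sqrt L\le\Bigl(1-\frac{3\eps}4\Bigr)\frac{\|f\|_{q_m}}t.
\end{align*}
So \eqref{eq:cone} applies eventually, and gives
\begin{equation}\label{eq:fixedt}
 \mu_{m,n}\{R_m>t\}\ge\Bigl(\frac{\eps\vartheta\tau}{9t}\Bigr)^{2N}.
\end{equation}
By \eqref{eq:N}, $\log(t/\tau)\ge\frac12\log\ell-O(1)$. It remains to choose $f$ so that $\log(1/\vartheta)=o(\log\ell)$.

Suppose that $n\le m^{1+o(1)}$ and $t\le(1-\eps)D_{m,n}$. Take $f$ with $R_m(f)=D_{m,n}$. Then $\vartheta\ge N^{-1/(2m)}\ge(2en/\ell)^{-1/2}=\ell^{-o(1)}$. Since $D_{m,n}\ge1$, this also covers the case $n\le m$, $t\le1-\eps$.

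Suppose finally that $n>m$ and $t\le1-\eps$. Use Lemma~\ref{lem:flat} with $j=k=M=1$, $h=m$ and $r=\lfloor n/m\rfloor$. Then $\|P_f\|_\infty\le\sqrt r=\|f\|_{q_m}$, so $R_m(f)\ge1$. Also $\vartheta\ge(3e)^{-1/2}$ by \eqref{eq:N}.
\end{proof}

\section{Proof of Theorem C}

\begin{proof}
Write $\Theta=\Theta_{m,n}(y)$. We again argue along sequences, now with $m\to\infty$. By \eqref{eq:H}, $n=o(H)$, and we may assume that
\[
 \frac LH\longrightarrow\beta\in[0,1],\qquad\frac{\log N_{m,n}}H\longrightarrow1-\beta.
\]
Then $\rho/\tau\to\sqrt\beta$. If $\beta>0$, then $\ell\to\infty$, because $L/H\le2\log\ell/\log m$.

\smallskip\noindent\textbf{The upper bound.}
If $\beta=1$, Theorem~\ref{thm:B}(i) gives $\mu_\Lambda\{R_m>y\rho\}\le y^{-N}$ eventually. This suffices, since $\Theta\le\log N$ and $\Theta\to\infty$.

Let $\beta<1$, so that $\Theta/H$ has a positive limit. Put $s:=1+N^{1/(2m)}/(y\rho)$. Then $s^2=(y^{-2}+o(1))H$. We claim that
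\[
 \log J(s)\le(s^2-L)_++o(H).
\]
If $\beta=0$, this follows from $J(s)\le e^{s^2}$. If $\beta>0$, use $W_s\le e^{(s^2-s_0^2)_+}W_{s_0}$ and Lemma~\ref{lem:expmoment}, with $s_0^2=(1-\eps)L$ and $\eps$ arbitrarily small.

If $R_m(g)>y\rho$ and $\|g\|_2^2\le N$, then $\|P_g\|_\infty\le(s-1)\sqrt N$ by \eqref{eq:norms}. The two events in the hypothesis are independent. So \eqref{eq:radius} and \eqref{eq:smallball} give
\[
 \mu_\Lambda\{R_m>y\rho\}\le4\exp\Bigl(-\frac N{1600\,s^8J(s)}\Bigr).
\]
By the claim and \eqref{eq:H},
\[
 \log\frac N{1600\,s^8J(s)}\ge\log N_{m,n}-(y^{-2}H-L)_+-o(H)=\Theta-o(H).
\]

\smallskip\noindent\textbf{The lower bound.}
Let $\Lambda=\mathcal M_{m,n}$. If $\beta\ge y^{-2}$, then $\Theta\sim\log N$, and eventually $y\rho\le2y\tau$. Theorem~\ref{thm:B}(ii) gives $\mu_{m,n}\{R_m>y\rho\}\ge(2y)^{-3N}$, which suffices.

If $\beta<y^{-2}$, then eventually $\Theta=(1-y^{-2})H$. Choose a small $\delta>0$ with $(1-10\delta)y^{-2}>\beta$, and put $s^2:=(1-10\delta)y^{-2}H$. Eventually $s^2\ge n$. Also $n\le m$ eventually, since $n>m$ implies $\log N\le2n=o(H)$. Thus $N\le4^m$ and $Ne^{-m^2}\to0$. By Lemma~\ref{lem:chaining}, the event
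\[
 \|P_g\|_\infty\le(1+\delta)s\sqrt N,\qquad\|g\|_\infty\le m
\]
has probability at least $e^{-I}$, where $I=e^{H-s^2+o(H)}$. Our choice of $\delta$ gives $I=o(N)$. By \eqref{eq:radius}, the probability remains at least $e^{-I}/2$ if we also require $\|g\|_2\ge(1-\delta)\sqrt N$. On this smaller event, \eqref{eq:norms} gives
\[
 R_m(g)\ge\frac{(1-\delta)^{1+1/m}\,m^{-1/m}}{(1+\delta)\sqrt{1-10\delta}}\;y\rho>y\rho
\]
for large $m$. Hence $\log\log(1/\mu_{m,n}\{R_m>y\rho\})\le H-s^2+o(H)$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Proof of Theorem D}

\begin{proof}
If $n/m\to1$, then $N^{1/(2m)}\to2$ and $L\sim\frac12m\log m$. Thus $\tau\sim2\sqrt2/\sqrt{m\log m}$. The first assertion is Theorem~\ref{thm:B}(ii), and the upper bound in the second is Theorem~\ref{thm:B}(i).

By \cite[Theorem~B]{PT1}, $D_{m,n}\to2$ in this regime. Given $0<t<2$, choose $\eps>0$ with $t<2(1-\eps)$, and apply \eqref{eq:fixedt} to a unit vector $f$ with $R_m(f)=D_{m,n}$. Since $\vartheta\ge N^{-1/(2m)}\ge1/3$ for large $m$, the lower bound follows.
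\end{proof}

\section{A consequence for subspaces}

Theorem~\ref{thm:A} bounds the mean width as well as the volume. This gives a Bohnenblust--Hille inequality with no exceptional set on subspaces of small codimension.

\begin{corollary}\label{cor:subspace}
There is an absolute constant $C$ with the following property. Let $\Lambda$ be a support of degree $m\ge2$ and effective dimension $n\ge2$, and let $1\le k\le N$ be an integer. Then $\CC^\Lambda$ has a complex subspace $E$ of codimension at most $k$ such that
\[
 \|a\|_{q_m}\le C\sqrt{\frac N{k\,\ell\log\ell}}\;\|P_a\|_\infty\qquad\text{for every }a\in E.
\]
If $N\ge4^m$, then $\ell=m$.
\end{corollary}

\begin{proof}
Choose $\ell_0$ so that Theorem~\ref{thm:A} gives $w(B_\Lambda)\le2L^{-1/2}$ for $\ell>\ell_0$. If $\ell\le\ell_0$, then $R_m$ is bounded by an absolute constant on all of $\CC^\Lambda$. This follows from the Bohnenblust--Hille inequality when $m\le\ell_0$, and from \eqref{eq:norms} and \eqref{eq:N} when $n\le\ell_0<m$.

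Let $\ell>\ell_0$. By the low $M^*$ estimate of Pajor and Tomczak-Jaegermann \cite{PTJ}, for every symmetric convex body $B\subset\mathbb R^{2N}$ there is a real subspace $E_0$ of codimension at most $k$ with
\[
 B\cap E_0\subseteq C\sqrt{N/k}\;w(B)\,B_2.
\]
Apply this to $B_\Lambda$ and put $E:=E_0\cap iE_0$, which has complex codimension at most $k$. For $a\in E$, \eqref{eq:norms} and \eqref{eq:N} give
\[
 \|a\|_{q_m}\le N^{1/(2m)}\|a\|_2\le C\sqrt{N/k}\;\tau\,\|P_a\|_\infty,
\]
and $\tau^2\le4e/(\ell\log\ell)$. The last assertion follows from $N_{m,m}\le4^m$.
\end{proof}

\end{document}
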